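# THE WORST-CASE $\mathcal H^\infty$ NORM OF THE RECURSIVE LEAST SQUARES ALGORITHM FOR A GIVEN INPUT SPECTRUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When its individual updates are small, the recursive least squares (RLS) algorithm amplifies disturbance energy by a factor of at most about $4$. We ask how large this factor can be when the eigenvalues of the input covariance are prescribed. We show that the answer is monotone under majorization of the log-eigenvalues, and find the best possible bound in terms of the log-determinant $\Lambda$. For weak inputs the answer is governed by a harmonically weighted sum of the log-eigenvalues. For strong inputs of any shape its distance from $4$ is asymptotically $16\pi^2/\Lambda^2$. For white inputs in high dimension this distance is asymptotically $16\pi^2/(\rho\Lambda)^2$, where $\rho$ is given explicitly by the Green function of an annulus.

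***Index Terms*** — Adaptive estimation, robustness, input spectrum, majorization

## 1. INTRODUCTION

The $\mathcal H^\infty$ norm of an adaptive filter measures how much it amplifies the worst disturbance. For RLS, Hassibi and Kailath [2] bounded this norm by $2$ for *a posteriori* errors and by $1+\sqrt{1+\varepsilon}$ for *a priori* errors, where $\varepsilon$ measures the largest single update. Related results for Wiener and Kalman filters appear in [3, 4]. To our knowledge these remain the best general bounds for RLS, and they make no use of the spectrum of the input covariance. Crammer, Kulesza and Dredze [1] did exploit the spectrum, in an additive bound whose main term is a log-determinant. They observed that this term is smaller for speech than for white noise of equal energy. Their bound on the amplification, however, uses only the norms of the inputs.

We ask what the spectrum says about the amplification itself. Let $G$ be the largest $\mathcal H^\infty$ norm compatible with a given spectrum, in the limit of small updates. We first show that $G$ yields strict improvements of both bounds of [2], for every input. We then prove that, at a fixed log-determinant, skewing the spectrum can only increase $G$. Three bounds follow. The first is the best possible in terms of the log-determinant. The second determines $G$ for weak inputs, uniformly in the dimension. The third, our main result, gives the sharp rate at which $G$ approaches $2$, for all strong inputs and for white inputs of every fixed strength. We conclude by locating the energy above which structured inputs become safer than white ones.

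## 2. RECURSIVE LEAST-SQUARES

The algorithm has parameters $a,r>0$ and starts from $w_0=0$, $P_0=aI$. Given $x_i\in\mathbb R^d$ and $y_i=u^\top x_i+v_i$ for $i=1,\dots,N$, it sets
$$P_i^{-1}=P_{i-1}^{-1}+\frac{x_ix_i^\top}r,\qquad w_i=w_{i-1}+\frac{P_ix_i}{r}\,(y_i-x_i^\top w_{i-1}).$$
For fixed inputs, the *a priori* $\mathcal H^\infty$ norm $\gamma$ is defined by
$$\gamma^2=\sup_{(u,v)\ne0}\frac{\sum_i\big(x_i^\top(w_{i-1}-u)\big)^2}{\frac ra\|u\|^2+\sum_iv_i^2}.$$
The *a posteriori* norm $\gamma_f$ has $w_i$ in place of $w_{i-1}$. We put $\chi_i=x_i^\top P_{i-1}x_i$ and $\varepsilon=\max_i\chi_i/r$.

The *log-spectrum* $\lambda=(\lambda_1\ge\dots\ge\lambda_d\ge0)$ lists the logarithms of the eigenvalues of $I+\frac ar\sum_ix_ix_i^\top$. We assume that $\Lambda=\sum_j\lambda_j$ is positive, and call the input *white* if all $\lambda_j$ are equal. Our object of study is
$$G(\lambda)=\lim_{\varepsilon_0\downarrow0}\ \sup\{\gamma:\ \text{inputs of any length with log-spectrum }\lambda\text{ and }\varepsilon\le\varepsilon_0\}.$$
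Rescaling $x_i$ and $u$, we take $a=r=1$. Zero inputs have no effect and may be deleted. We write $X$ for the matrix with rows $x_i^\top$.

## 3. ANALYSIS

We begin with a version of the classical energy-preserving form of RLS (see [5]). Put
$$h_i=\log(1+\chi_i),\quad c_i=e^{-h_i/2},\quad \sigma_i=\sqrt{1-c_i^2},\quad \tau_i=4\frac{1-c_i}{1+c_i}=4\tanh\frac{h_i}4 .$$
Then $\tau_i\le h_i$ and $\sum_ih_i=\Lambda$. Starting from $R_0=I$, define unit vectors $\xi_i$ and matrices $R_i$ by
$$R_{i-1}^{-1}x_i=\sqrt{\chi_i}\,\xi_i,\qquad R_i=R_{i-1}\big(I+(c_i^{-1}-1)\xi_i\xi_i^\top\big),$$
so that $R_iR_i^\top=P_i^{-1}$. Let $z_i=R_i^\top(w_i-u)$ and $e_i=c_i(y_i-x_i^\top w_{i-1})$. The update reads $R_iz_i=R_{i-1}z_{i-1}+x_iv_i$. Hence $z_i-z_{i-1}$ is parallel to $\xi_i$, and
$$e_i=c_iv_i-\sigma_i\,\xi_i^\top z_{i-1},\qquad \xi_i^\top z_i=\sigma_iv_i+c_i\,\xi_i^\top z_{i-1}.\tag{1}$$
Each step is a rotation and $z_0=-u$, so the map $(v,u)\mapsto(e,z_N)$ is orthogonal. Let $\gamma_0$ be the norm of $(v,u)\mapsto v-e$.

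For $S\succ0$, let $M(S)$ be the lower triangular matrix with positive diagonal such that $M(S)\,S\,M(S)^\top=I$. Call $(z_0,\dots,z_N)$ a *path* if each $z_i-z_{i-1}$ is parallel to $\xi_i$. For a path, put $\bar z_i=(z_{i-1}+z_i)/2$ and
$$Q=\sum_i\tau_i(\xi_i^\top\bar z_i)^2,\qquad D=\sum_i\frac{\|z_i-z_{i-1}\|^2}{\tau_i}+\frac{\|z_0\|^2+\|z_N\|^2}2 .$$

**Lemma 1** *We have $e=My$ with $M=M(I+XX^\top)$, and*
$$\gamma_0^2=\max_{\|f\|=1}\,(2-2f^\top Mf)=\max_{\text{paths}\ne0}\frac{4Q}{Q+4D}.\tag{2}$$

**Proof:** By causality, $e=M(Xu+v)$ for a lower triangular $M$ with diagonal $(c_i)$. Orthogonality gives $M(I+XX^\top)M^\top=I$. The product of $[\,I-M,\,-MX\,]$ with its transpose is therefore $2I-M-M^\top$, which proves the first formula.

Paths correspond bijectively to pairs $(v,u)$, and (1) gives
$$(v_i-e_i)^2=\tau_i(\xi_i^\top\bar z_i)^2,\qquad (v_i+e_i)^2=4\|z_i-z_{i-1}\|^2/\tau_i .$$
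Since $\|v\|^2-\|e\|^2=\|z_N\|^2-\|z_0\|^2$, we obtain $\|v-e\|^2=Q$ and $\|u\|^2+\|v\|^2=Q/4+D$. ∎

**Theorem 2** *$G(\lambda)$ is the supremum of $\gamma_0$ over all inputs with log-spectrum $\lambda$. Every such input satisfies*
$$\gamma\le G(\lambda)+\sqrt{1+\varepsilon}-1,\qquad 4-\gamma_f^2\ge\Big(1-\min\big\{\tfrac13,\tfrac\varepsilon8\big\}\Big)\big(4-G(\lambda)^2\big).\tag{3}$$
*There are such inputs with $\varepsilon\to0$ along which both $\gamma$ and $\gamma_f$ tend to $G(\lambda)$.*

**Proof:** The *a priori* and *a posteriori* errors are $v_i-e_i/c_i$ and $v_i-c_ie_i$. As $\|e\|^2\le\|u\|^2+\|v\|^2$, both $\gamma$ and $\gamma_f$ lie within $\sqrt{1+\varepsilon}-1$ of $\gamma_0$.

*Refine* an input by replacing each $x_i$ with $m$ copies of $x_i/\sqrt m$. This preserves $\lambda$, and $\varepsilon\to0$ as $m\to\infty$. The copies have the same direction $\xi_i$, and their values of $h$ sum to $h_i$. By subadditivity of $\tanh$, their values of $\tau$ sum to at least $\tau_i$.

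Split each increment of a path in proportion to the new values of $\tau$. Then $D$ does not increase. The weighted mean of the new midpoints is $\bar z_i$, so by Jensen's inequality $Q$ does not decrease. Thus refinement does not decrease $\gamma_0$. This proves everything except the second inequality in (3).

For that inequality, let $C=\operatorname{diag}(c_i)$. As in Lemma 1, $\gamma_f^2$ is the top eigenvalue of $I+C^2-CM-M^\top C$. Let $f$ be a corresponding unit eigenvector and $g=f+Mf$. Then
$$4-\gamma_f^2=2f^\top g+\sum_i(1-c_i)\big[(3+c_i)f_i^2-2f_ig_i\big]\ge2f^\top g-\sum_i\frac{1-c_i}{3+c_i}\,g_i^2 .$$
Here $\frac{1-c_i}{3+c_i}\le\min\{\frac13,\frac\varepsilon8\}$. Also $\|g\|^2\le2f^\top g$ because $\|M\|\le1$, and $2f^\top g\ge4-\gamma_0^2$ by (2). ∎

We shall see that $G<2$, so (3) strictly improves both bounds of [2].

### 3.1. Comparing Spectra

For nonnegative vectors, write $\mu\prec_w\lambda$ if, for every $k$, the sum of the $k$ largest entries of $\mu$ is at most that of $\lambda$. Vectors are padded with zeros as needed. For an invertible contraction $M$ with singular values $s_j$, put $\mu(M)=(-2\log s_j)_j$. Let $\mathcal M(\lambda)$ be the set of real square matrices $M$, of any size, such that $\|M\|\le1$, all eigenvalues of $M$ are real and positive, and $\mu(M)\prec_w\lambda$.

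Let $\mathcal T(H)$ denote the strictly lower triangular part of $H$ plus half its diagonal. Differentiating $MSM^\top=I$, with $M=M(S)$, gives the standard formula
$$\dot M=-\mathcal T(H)M,\qquad H=M\dot SM^\top.\tag{4}$$

**Theorem 3** *We have*
$$G(\lambda)^2=\sup\{2-2f^\top Mf:\ M\in\mathcal M(\lambda),\ \|f\|=1\}.$$
*In particular, $\mu\prec_w\lambda$ implies $G(\mu)\le G(\lambda)$.*

**Proof:** The matrix of Lemma 1 lies in $\mathcal M(\lambda)$, which gives one inequality. Conversely, fix an $n\times n$ matrix $M_0\in\mathcal M(\lambda)$, a unit vector $f$, and $\delta>0$. By Schur triangularization we may assume that $M_0$ is lower triangular, so $M_0=M\big((M_0^\top M_0)^{-1}\big)$. Choose $S$ to maximize
$$\Phi(S)=2-2f^\top M(S)f-\delta\log\det S$$
over the compact set of $n\times n$ matrices $S\succeq I$ whose log-eigenvalues satisfy $\mu\prec_w\lambda$. We claim that, suitably ordered, these obey $\mu_j\le\lambda_j$ for every $j$.

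Put $g=M(S)f$ and $W_{ik}=f_{\max(i,k)}\,g_{\min(i,k)}$. Write $M(S)=US^{-1/2}$ with $U$ orthogonal. By (4),
$$\dot\Phi=\operatorname{tr}\big(W'S^{-1/2}\dot SS^{-1/2}\big),\qquad W'=U^\top WU-\delta I.$$
Every nonzero eigenvalue $b$ of $W$ is simple. Indeed, if $Wp=bp$ and $f^\top p=0$, then $bp_i=\sum_{k<i}(f_ig_k-g_if_k)p_k$, so $p=0$ by induction. Hence the nonnegative eigenvalues of $W'$ are simple.

Stationarity under orthogonal conjugation of $S$ shows that $W'$ commutes with $S$. In a common eigenbasis write $S=\operatorname{diag}(e^{\mu_j})$ and $W'=\operatorname{diag}(b_j)$, where
$$b_1>\dots>b_k>0\ge b_{k+1},\qquad b_j<0\ \text{ for } j>k+1.$$
The first-order condition says that $\mu$ maximizes $\sum_jb_j\mu_j$ over the convex set $\{\mu\ge0:\mu\prec_w\lambda\}$. This set contains $(\lambda_1,\dots,\lambda_k,0,\dots,0)$. Summation by parts gives $\sum_{j\le k}b_j\mu_j\le\sum_{j\le k}b_j\lambda_j$, with equality only if $\mu_j=\lambda_j$ for all $j\le k$. Therefore $\mu_j=\lambda_j$ for $j\le k$ and $\mu_j=0$ for $j>k+1$. Majorization then forces $\mu_{k+1}\le\lambda_{k+1}$, which proves the claim.

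We can now write $S=I+XX^\top$, where $X$ has $d$ columns and $X^\top X=\operatorname{diag}(e^{\mu_j}-1)_{j\le d}$. Appending inputs along the coordinate axes raises the log-spectrum to exactly $\lambda$ and leaves the leading block $M(S)$ unchanged. Thus
$$G(\lambda)^2\ge\Phi(S)\ge2-2f^\top M_0f-\delta\Lambda .$$
Let $\delta\to0$. ∎

### 3.2. First Bound: The Log-Determinant

**Theorem 4** *Let $\phi\in(0,\pi)$ solve $2\phi\tan(\phi/2)=\Lambda$. Then*
$$G(\lambda)\le2\sin(\phi/2),$$
*with equality for the rank-one spectrum $\lambda=(\Lambda,0,\dots,0)$.*

**Proof:** Interpolate a path linearly, giving step $i$ duration $\tau_i$. This defines $z(t)$ on $[0,T]$ with $T=\sum_i\tau_i\le\Lambda$. Jensen's inequality gives $Q\le\int\|z\|^2$. Moreover,
$$D=\int_0^T\|\dot z\|^2+\frac{\|z(0)\|^2+\|z(T)\|^2}2\ \ge\ \omega^2\int_0^T\|z\|^2,$$
where $\omega\in(0,\pi/T)$ solves $\omega\tan(\omega T/2)=1/2$. This holds because $\cos\omega(t-T/2)$ is a positive eigenfunction of the associated Robin problem, and hence its ground state.

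With $\phi'=\omega T$ we have $2\phi'\tan(\phi'/2)=T$, so $\phi'\le\phi$. Now (2) gives $\gamma_0^2\le4/(1+4\omega^2)=4\sin^2(\phi'/2)$.

For rank-one inputs all $\xi_i$ are parallel. Under refinement $T\to\Lambda$ and $\max_i\tau_i\to0$, so sampling the ground state gives equality in the limit. ∎

The case $d=1$ is a variant of Hardy's inequality on a finite interval, whose sharp constant is known [6]. The theorem shows that in every dimension the log-determinant takes the place of the logarithmic length of the interval.

### 3.3. Second Bound: Weak Inputs

Theorem 4 can be far from tight when many eigenvalues are small. The relevant quantity is then
$$\theta=\frac1{2\pi}\sum_j\frac{\lambda_j}j .$$
The link between such sums and triangular truncation is due to Macaev and to Gohberg and Krein [7]. Qi and He [8] use (4) to approximate certain Cholesky factors by unitaries with a phase of this form. Together with Theorem 3, these ideas give a two-sided estimate for every spectrum.

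**Theorem 5** *For every $d$ and $\lambda$,*
$$\Big|\,G(\lambda)^2-4\sin^2\frac{\min\{\theta,\pi\}}2\,\Big|\le\frac32\lambda_1 .$$

**Proof:** For a complex matrix $H\succeq0$ with eigenvalues $\mu_1\ge\mu_2\ge\cdots$, let $J(H)=\mathcal T(H)-H/2$, which is skew-Hermitian. We use the Gohberg–Krein inequality
$$\|J(H)\|\le\kappa(\mu):=\frac1\pi\sum_j\frac{\mu_j}{2j-1},\tag{5}$$
in which equality is approached, for given nonzero eigenvalues, as the size of $H$ grows.

We recall the reason. For a unit vector $f$ we have $\mathrm if^*J(H)f=\operatorname{tr}(HY)$, where $Y_{kl}=\frac{\mathrm i}2\operatorname{sgn}(l-k)f_k\bar f_l$. Up to a diagonal unitary, $Y$ is the compression of the operator with kernel $\frac{\mathrm i}2\operatorname{sgn}(t'-t)$ on $L^2(0,1)$ to step functions on intervals of lengths $|f_k|^2$. That operator has eigenvalues $\pm1/((2j-1)\pi)$. Interlacing and the trace inequality give (5). Fine partitions, with $H$ aligned to $Y$, give sharpness.

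*Upper bound.* Let $S=I+XX^\top$ and $M_t=M(S^t)$ for $0\le t\le1$. By (4), $\dot M_t=-(J(H_t)+H_t/2)M_t$, where $H_t$ is orthogonally similar to $\log S$. Define orthogonal matrices $O_t$ by $\dot O_t=-J(H_t)O_t$ and $O_0=I$. Differentiating $O_t^\top M_t$ gives $\|M_1-O_1\|\le\lambda_1/2$.

For a unit vector $f$, the point $O_tf$ moves on the sphere with speed at most $\kappa(\lambda)$. Hence
$$G^2\le2-2\cos\min\{\kappa(\lambda),\pi\}+\lambda_1,\qquad \kappa(\lambda)\le\theta+\frac{\log 2}{\pi}\lambda_1 .$$

*Lower bound.* Take a complex $H\succeq0$ with eigenvalues $\mu=(\lambda_2,\lambda_4,\dots)$, padded with zeros, and let $M=e^{-t\mathcal T(H)}$ with $t\in[0,1]$. This is a triangular contraction with positive diagonal. Applying $\|e^A\|\le\exp\lambda_{\max}\big((A+A^*)/2\big)$ to the exterior powers of $M^{-1}$ gives $\mu(M)\prec_w\mu$. Regarding $M$ as a real matrix of twice the size doubles all multiplicities, so the resulting matrix lies in $\mathcal M(\lambda)$.

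As above, $\|M-e^{-tJ(H)}\|\le\lambda_1/2$. Choose $t$ with $t\|J(H)\|=\min\{\|J(H)\|,\pi\}$. Theorem 3 and the sharpness of (5) give
$$G^2\ge2-2\cos\min\{\kappa(\mu),\pi\}-\lambda_1,\qquad \kappa(\mu)\ge\theta-\frac{\lambda_1}{2\pi}.$$
Since $2\cos$ is $2$-Lipschitz, both errors are at most $\frac32\lambda_1$. ∎

### 3.4. Third Bound: The Approach to 2

We measure the distance of $G$ from $2$ by the *effective log-determinant*
$$L(\lambda)=\frac{4\pi}{\sqrt{4-G(\lambda)^2}} .$$
For rank-one spectra, Theorem 4 gives $L=\Lambda+O(1)$. For white spectra we will show that $L$ is asymptotically a fraction of $\Lambda$, given by
$$\rho(\ell)=\frac{8\pi^2}{\ell^2}\sum_{k=1,3,5,\dots}\frac1{\sinh^2(k\pi^2/\ell)} .$$
The $k$th term, with its prefactor, equals $\frac8{\pi^2k^2}\psi\big(\frac{\ell}{k\pi^2}\big)$, where $\psi(t)=(t\sinh(1/t))^{-2}$ is Lipschitz and increases from $0$ to $1$. Hence $\rho$ is also Lipschitz and increases from $0$ to $1$. As $\ell\to0$,
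$$\rho(\ell)\sim32\pi^2\ell^{-2}e^{-2\pi^2/\ell}.\tag{6}$$

The function $\rho$ comes from the annulus $\mathbb A=\{e^{-\ell/2}<|\zeta|<1\}$. For $0<h<\ell$, let $g_h$ be its Green function with pole $e^{-h/2}$ and singularity $-\log|\zeta-e^{-h/2}|$. Periodizing the Green function of a strip, we find that the inward normal derivative of $g_h$ at $e^{\mathrm it}$ is
$$\Pi(h,t)=\frac{2\pi}\ell\sum_{k\in\mathbb Z}\frac{\sin(\pi h/\ell)}{\cosh\big(2\pi(t+2\pi k)/\ell\big)-\cos(\pi h/\ell)} .$$
It follows that
$$\Pi(h,\pi)\le\frac{\rho(\ell)h}4,\qquad \lim_{h\to0}\frac{\Pi(h,t)}h=\frac{\pi^2}{\ell^2}\sum_{k\in\mathbb Z}\sinh^{-2}\frac{\pi(t+2\pi k)}\ell\ \ge\ \frac{\rho(\ell)}4 .\tag{7}$$
The limit is locally uniform for $t\in(0,2\pi)$. The last inequality holds because the sum is convex in $t$ and symmetric about $\pi$.

The next lemma shows that a bound on the top eigenvalue forces the directions $\xi_i$ to spread out.

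**Lemma 6** *Let $0<\delta\le1$ and $\ell=\lambda_1+\delta$. For every input with log-spectrum $\lambda$ and every block $B$ of consecutive indices,*
$$\Big\|\sum_{i\in B}\tau_i\xi_i\xi_i^\top\Big\|\le\rho(\ell)\sum_{i\in B}h_i+\frac{20}{\delta^2}.$$

**Proof:** Call the matrix on the left $\Sigma$. Run (1) over $B$ under the constraint $e_i=\zeta v_i$, with $\zeta$ complex. The last state is then $\Theta(\zeta)$ times the first, where $\Theta$ is the ordered product of the matrices
$$I+\Big(\frac{1-c_i\zeta}{c_i-\zeta}-1\Big)\xi_i\xi_i^\top,\qquad i\in B.$$
Thus $\Theta$ is unitary on $|\zeta|=1$, and $\Theta(-1)=I$, $\Theta'(-1)=\Sigma/4$. Its poles are among the $c_i$. These are eigenvalues of $M$, so they lie in $[e^{-\lambda_1/2},1)\subset\mathbb A$.

The orthogonal map of the block, from noise and first state to $e$ and last state, has the form $\left(\begin{smallmatrix}M_B&O_{12}\\O_{21}&O_{22}\end{smallmatrix}\right)$, where $M_B$ is a diagonal block of $M$. Therefore
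$$\Theta(\zeta)=O_{22}+O_{21}(\zeta I-M_B)^{-1}O_{12}.$$
Since $M_B^{-1}$ is a diagonal block of $M^{-1}$, its norm is at most $e^{\lambda_1/2}$. On the inner circle of $\mathbb A$ we get $\|\Theta\|\le e^{\ell/2}(1+2/\delta)$, and so $\log\|\Theta\|\le\frac\ell2(1+4/\delta^2)$.

For a real unit vector $q$, the maximum principle now gives
$$\log|q^\top\Theta(\zeta)q|\le\sum_{i\in B}g_{h_i}(\zeta)+\Big(1+\frac4{\delta^2}\Big)\log\frac1{|\zeta|},\qquad\zeta\in\mathbb A .$$
Both sides vanish at $\zeta=-1$. Comparing inward derivatives there and using (7) yields $q^\top\Sigma q\le\rho(\ell)\sum_{i\in B}h_i+4+16/\delta^2$. ∎

For the matching lower bound we use a compressed shift on a Hardy space of the annulus [9]. Compressed shifts on the disc are familiar extremizers in matrix problems; see [10].

**Lemma 7** *Let $\lambda=(\ell,\dots,\ell)\in\mathbb R^d$, so that $\Lambda=d\ell$. Then*
$$L(\lambda)\ge\rho(\ell)\Lambda-32\,(1+2/\ell)\sqrt{\rho(\ell)\Lambda}.$$

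**Proof:** We may assume $\rho(\ell)\Lambda>8$, since otherwise the right side is negative. Fix a real number $n$ with $2<n<\rho(\ell)\Lambda/4$. Put $s=e^{-\ell/2}$. For a large integer $N>d$, put $h=\Lambda/N$ and $c=e^{-h/2}$.

*An inner function.* The inner circle has harmonic measure $h/\ell$ at $c$. The conjugate of $Ng_h$ therefore has period $\pm2\pi Nh/\ell=\pm2\pi d$ around that circle. So there is a single-valued analytic function $\eta$ with $|\eta|=e^{-Ng_h}$. It extends across both circles and has modulus one on them. Its only zero in $\mathbb A$ is $c$, of order $N$. Normalize $\eta(-1)=-1$, so that $\eta(\bar\zeta)=\overline{\eta(\zeta)}$.

The argument of $\eta(e^{\mathrm it})$ increases at rate $N\Pi(h,t)$. By (7), this rate is at least $n$ on $|t-\pi|\le\pi/2$ once $N$ is large. Hence there is $0<\alpha\le\pi/n$ such that the points $\omega_\pm=-e^{\pm\mathrm i\alpha}$ satisfy
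$$\eta(\omega_\pm)=1,\qquad \omega_\pm\eta'(\omega_\pm)\ge n .$$

*The matrix.* Let $\mathcal E$ be the Hardy space of $\mathbb A$ with norm
$$\|F\|^2=\frac1{2\pi}\int_0^{2\pi}\big(|F(e^{\mathrm it})|^2+s\,|F(se^{\mathrm it})|^2\big)\,dt .$$
The monomials are orthogonal, with $\|\zeta^j\|^{-2}=\nu_j:=(1+s^{2j+1})^{-1}$. The reproducing kernel is $K(\zeta\bar\omega)$, where $K(\zeta)=\sum_{j\in\mathbb Z}\nu_j\zeta^j$. The function $(1-\zeta)K(\zeta)=\sum_j(\nu_j-\nu_{j-1})\zeta^j$ extends analytically across the unit circle and equals $1$ at $\zeta=1$.

Multiplication by $\eta$ is an isometry onto the functions vanishing to order at least $N$ at $c$. Let $M$ be the compression of multiplication by $\zeta$ to the $N$-dimensional space $\mathcal K=\mathcal E\ominus\eta\mathcal E\cong\mathcal E/\eta\mathcal E$. It is a real matrix in an orthonormal basis of functions with real coefficients. Its only eigenvalue is $c$, and its inverse is the compression of multiplication by $1/\zeta$. Consequently
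$$\|M\|\le1,\qquad\|M^{-1}\|\le e^{\ell/2},\qquad\det M=e^{-\Lambda/2}.$$
The entries of $\mu(M)$ thus lie in $[0,\ell]$ and sum to $d\ell$, so $M\in\mathcal M(\lambda)$. By Theorem 3, every $F\in\mathcal K$ satisfies
$$(4-G^2)\|F\|^2\le2\operatorname{Re}\langle(1+\zeta)F,F\rangle=\|(1+\zeta)F\|^2+\|F\|^2-\|\zeta F\|^2.\tag{8}$$

*The test function.* The space $\mathcal K$ is spanned by the kernels for derivatives at $c$, so its elements extend across the unit circle. Its reproducing kernel is $(1-\eta(\zeta)\overline{\eta(\omega)})K(\zeta\bar\omega)$. Letting $\omega\to\omega_\pm$ in this finite-dimensional space shows that
$$F_\pm(\zeta)=(1-\eta(\zeta))\,K(\zeta\bar\omega_\pm)$$
belong to $\mathcal K$ and represent evaluation at $\omega_\pm$. They are orthogonal because $F_+(\omega_-)=0$, and $\|F_\pm\|^2=F_\pm(\omega_\pm)=\omega_\pm\eta'(\omega_\pm)$. So $F=F_+-F_-$ has $\|F\|^2\ge2n$.

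To estimate (8) we use $|1-\eta|\le2$ and $|\omega_+^j-\omega_-^j|\le2|j|\alpha$, together with
$$\nu_j-\nu_{j-1}=(1-s^2)\nu_j(1-\nu_{j-1}),\qquad \nu_j(1-\nu_j)\le\nu_j(1-\nu_{j-1})\le s^{|j|}.$$
Define $\beta>0$ by
$$\beta^2=(1-s^2)\sum_{j\in\mathbb Z}(|j|+1)^2s^{|j|}\le\frac8{(1-s)^2}\le8(1+2/\ell)^2 .$$
Only the inner circle contributes to $\|F\|^2-\|\zeta F\|^2$, and Parseval's identity there gives
$$\|F\|^2-\|\zeta F\|^2\le16\alpha^2(1-s^2)\sum_jj^2\nu_j(1-\nu_j)\le16\alpha^2\beta^2 .$$
Next, writing $1+\zeta=(1+\omega_\pm)+(\zeta-\omega_\pm)$, we have
$$(1+\zeta)F=(1+\omega_+)F_+-(1+\omega_-)F_--(1-\eta)\sum_j(\nu_j-\nu_{j-1})\big(\omega_+^{1-j}-\omega_-^{1-j}\big)\zeta^j .$$
By orthogonality, the first two terms together have norm at most $\alpha\|F\|$. The last has norm at most
$$4\alpha\Big(\sum_j(j-1)^2(\nu_j-\nu_{j-1})^2/\nu_j\Big)^{1/2}\le4\alpha\beta.$$
Substituting in (8),
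$$\sqrt{4-G^2}\le\alpha\Big(1+\frac{8\beta}{\|F\|}\Big)\le\frac\pi n\Big(1+\frac{16(1+2/\ell)}{\sqrt n}\Big).$$
Hence $L\ge4n-64(1+2/\ell)\sqrt n$. Let $4n\uparrow\rho(\ell)\Lambda$. ∎

**Theorem 8** *There is an absolute constant $C_0$ such that, for every $d$ and every $\lambda$ with $\Lambda\ge1$ and mean $\bar\lambda=\Lambda/d$,*
$$\rho(\bar\lambda)\Lambda-32\big(1+2/\bar\lambda\big)\sqrt{\rho(\bar\lambda)\Lambda}\ \le\ L(\lambda)\ \le\ \rho(\lambda_1)\Lambda+C_0\Lambda^{5/6}.$$

**Proof:** Since $(\bar\lambda,\dots,\bar\lambda)\prec_w\lambda$, the lower bound follows from Theorem 3 and Lemma 7.

For the upper bound, (2) gives $L=\pi\sqrt{4+\sup Q/D}$, with the supremum over inputs and paths. By refinement we may assume that all $h_i\le1$. Put $m=\lceil\sqrt\Lambda\rceil$, $\delta=\Lambda^{-1/6}$ and $\ell=\lambda_1+\delta$. Cut the indices into $m$ consecutive blocks, each with $\sum h_i\le\Lambda/m+1$. By Lemma 6, each block satisfies
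$$\Big\|\sum\tau_i\xi_i\xi_i^\top\Big\|\le T:=\frac{\rho(\ell)\Lambda}m+\frac{21}{\delta^2}.$$

Let $Z_0,\dots,Z_m$ be the states of a path at the block boundaries, and let $D_k$ be the sum of $\|z_i-z_{i-1}\|^2/\tau_i$ over block $k$. The increments are parallel to the $\xi_i$, so Cauchy–Schwarz gives $\|z_i-Z_{k-1}\|^2\le TD_k$ throughout block $k$.

Writing $\bar z_i=Z_{k-1}+(\bar z_i-Z_{k-1})$ and applying Minkowski's inequality, we obtain
$$\sqrt Q\le\Big(T\sum_k\|Z_k\|^2\Big)^{1/2}+\sqrt{(\Lambda/m+1)\,TD}.$$
Since $T\ge2$, the lowest eigenvalue of the discrete Dirichlet Laplacian on $m+1$ points gives
$$4\sin^2\Big(\frac\pi{2m+4}\Big)\sum_{k=0}^m\|Z_k\|^2\le\|Z_0\|^2+\sum_{k=1}^m\|Z_k-Z_{k-1}\|^2+\|Z_m\|^2\le TD .$$
Combining these, with absolute implied constants,
$$\sqrt{Q/D}\le T\Big(\frac m\pi+O(1)\Big)+\sqrt{(\Lambda/m+1)T}=\frac{\rho(\ell)\Lambda}\pi+O\big(\delta^{-2}\sqrt\Lambda\big).$$
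Finally, $\rho(\ell)\le\rho(\lambda_1)+O(\delta)$ and $\delta\Lambda=\delta^{-2}\sqrt\Lambda=\Lambda^{5/6}$. ∎

The two sides of Theorem 8 agree to leading order in the following cases.

**Corollary 9** *For white inputs with $\lambda_j=\ell$ fixed and $d\to\infty$,*
$$4-G^2\sim\frac{16\pi^2}{(\rho(\ell)\,\ell d)^2}.$$
*For spectra of any shape and dimension with $\Lambda/d\to\infty$, we have $4-G^2\sim16\pi^2/\Lambda^2$.*

The factor $\rho$ matters even at high input power. When the common eigenvalue of $\frac ar\sum_ix_ix_i^\top$ is $10$, $10^2$ or $10^4$, it is about $0.015$, $0.21$ or $0.57$, respectively.

## 4. ILLUSTRATION AND CONCLUSIONS

We illustrate the bounds with an idealized form of the experiment in [1], comparing a white input with a rank-one input of the same energy. Fix $t>0$, let
$$\frac ar\sum_i\|x_i\|^2=\frac{t\,d}{\log d},$$
and let $d\to\infty$. The rank-one input has $\Lambda\sim\log d$, while the white input has $\Lambda\sim td/\log d$. The log-determinant thus favors the structured input for every $t$.

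The worst-case $\mathcal H^\infty$ norm behaves differently. For the rank-one input, Theorem 4 gives $G\to2$ and $L\sim\log d$. For the white input there are two cases.

- If $t<2\pi^2$, Theorem 5 gives $G\to2\sin(t/4\pi)<2$. The white input is the safer one, despite its much larger log-determinant.
- If $t>2\pi^2$, Lemma 7 and (6) give $L\ge d^{\,1-2\pi^2/t-o(1)}$. The structured input is now the safer one.

The order therefore reverses at an energy per dimension of $2\pi^2/\log d$.

The results also show when the *a priori* loss obeys an additive bound of the type considered in [1], with additive term $\frac ra\|u\|^2$. That bound holds exactly when $\gamma\le1$. In the limit of small updates, the worst-case threshold is $\Lambda=2\pi/(3\sqrt3)$ for rank-one inputs. As $\lambda_1\to0$ it is $\sum_j\lambda_j/j=2\pi^2/3$.

Three questions remain open. For non-white spectra of moderate strength, Theorem 8 only places the leading coefficient between $\rho(\bar\lambda)$ and $\rho(\lambda_1)$. For fixed $\varepsilon>0$ we do not claim that the *a priori* bound in (3) is sharp. Finally, our upper bounds hold for all inputs, but the lower bounds use arbitrary vector sequences, and the worst case may be smaller for a tapped delay line.
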